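# SEPARATION OF FILTERING AND SYMMETRIZATION IN VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Hessian can be estimated from exact gradient values by a filter which ignores symmetry, symmetry being imposed only on the last state. We ask by what factor this enlarges the set of possible errors. For disturbances of bounded Frobenius energy along the path of the iterates, the factor is at most √2, and this is sharp. For disturbances bounded in the spectral norm along the path, it is at most 7. Both bounds hold in every dimension and for arbitrary steps. When the Lipschitz condition is imposed on all of $\mathbb R^n$, the worst factor over finite sample sets has exact order $n^{1/3}$.

## 1. INTRODUCTION

This paper asks whether a filter for the Hessian needs to know that the Hessian is symmetric.

MITTER-TOLDALAGI [10], whose work is related to that of THOMAS [12], treat the Hessian as the state of a linear system with bounded disturbances. They let the state range over all $n\times n$ matrices, so that one $n\times n$ Riccati equation serves every row, and they symmetrize the output afterwards. The standard filter on the space of symmetric matrices would instead carry a covariance with of order $n^4$ entries. The economy discards information, because the Hessian was also symmetric at every earlier point.

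We measure the loss by the dilation needed to fit one error set inside the other, and we consider three descriptions of the disturbances.

(a) For the ellipsoids of [10], which bound a weighted Frobenius energy, the loss is at most √2, and no smaller constant will do. That filter, followed by one Lyapunov equation, is therefore within √2 of minimax for this model in every seminorm at once (Sections 3 and 4).

(b) For a Hessian which is Lipschitz in the spectral norm along the path, the loss is at most 7 (Section 5).

(c) For a Hessian which is Lipschitz in the spectral norm on all of $\mathbb R^n$, the loss with $m$ sample points is $O(\min\{n,(1+\log m)^2\}^{1/3})$. The order $n^{1/3}$ is attained with $2^n+1$ points (Section 6).

The nearest earlier results concern filtering under general linear constraints. Projection of an unconstrained estimate in its covariance metric is studied by SIMON-CHIA [11], and KO-BITMEAD [6] show that building the constraint into the filter does at least as well. We know of no earlier bound in the opposite direction for symmetry. For general constraints no uniform bound exists (Remark 3.2).

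In Gaussian Hessian estimation, HENNIG-KIEFEL [4] distinguish symmetric estimates from symmetric beliefs, and HENNIG [3] finds the symmetric posterior for a constant matrix observed without noise. With noise, DE ROOS-HENNIG [2] drop symmetry for tractability, while WILLS-SCHÖN [14] keep it by working with all $n(n+1)/2$ entries jointly.

## 2. THE MODEL AND ITS ERROR SETS

Throughout, $n\ge2$ and $\mathcal S$ is the space of real symmetric matrices. A prime denotes transposition without conjugation. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Fix any nonzero steps $s_j=x_{j+1}-x_j$ and put $u_j=s_j/|s_j|$. As in [10], the Hessian $G_j(\theta)$ at $x_j+\theta s_j$ and the gradient difference $z_j$ obey

$$\frac{d}{d\theta}G_j(\theta)=U_j(\theta),\qquad z_j=\int_0^1G_j(\theta)s_j\,d\theta, \tag{2.1}$$

with $G_j(0)=G_j$ and $G_j(1)=G_{j+1}$. We wish to estimate $G_k$ from $z_0,\dots,z_{k-1}$.

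An admissible trajectory will be a given constant $\hat G_0\in\mathcal S$ plus a deviation from a convex class which is invariant under change of sign. Define the *error sets*

- $\Omega_k$: the final states of those deviations for which $z_0=\dots=z_{k-1}=0$;
- $\Omega_k^s$: the final states of those among them which remain in $\mathcal S$ at all times.

Clearly $\Omega_k^s\subset\Omega_k\cap\mathcal S$. The *loss* is the least $c$ such that

$$\Omega_k\cap\mathcal S\subset c\,\Omega_k^s. \tag{2.2}$$

Its meaning comes from a standard argument of optimal recovery (MICCHELLI-RIVLIN [9]). A deviation with zero data cannot be distinguished from its negative. Hence, for every seminorm $N$, every estimator has worst-case error at least

$$\sup\{N(S)\mid S\in\Omega_k^s\} \tag{2.3}$$

over the admissible symmetric trajectories. Conversely, take as estimate any symmetric matrix which ends an admissible, possibly unsymmetric, trajectory fitting the data. Half its error lies in $\Omega_k\cap\mathcal S$, so by (2.2) it is within a factor $2c$ of minimax.

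Our first class is $\{J_k\le1\}$, where $P_0>0$, $q_j>0$, $\beta_j>0$ are given and

$$J_0=\operatorname{tr}(G_0-\hat G_0)P_0^{-1}(G_0-\hat G_0)',\qquad J_{j+1}=\frac1{\beta_j}\Big[J_j+\frac1{q_j}\int_0^1\|U_j\|_F^2\,d\theta\Big]. \tag{2.4}$$

The choice in [10] is $q_j=L^2|s_j|$, $\beta_j=1+|s_j|$. With it, $J_0\le1$ implies $J_k\le1$ whenever the Hessian is $L$-Lipschitz in the Frobenius norm.

Without symmetry the rows decouple, and the Kalman recursion applies in its least-squares form (BERTSEKAS-RHODES [1]). The least value of $J_k$ compatible with the data and with $G_k=G$ is

$$\operatorname{tr}(G-\hat G_k)P_k^{-1}(G-\hat G_k)'+\gamma_k, \tag{2.5}$$

where $\gamma_k\ge0$ does not depend on $G$, and

$$\hat G_{j+1}=\hat G_j+\frac{(z_j-\hat G_js_j)v_j'}{c_j},\qquad P_{j+1}=\beta_j\Big[P_j+q_jI-\frac{v_jv_j'}{c_j}\Big], \tag{2.6}$$

$$v_j=(P_j+\tfrac12q_jI)s_j,\qquad c_j=s_j'(P_j+\tfrac13q_jI)s_j .$$

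This is the filter of [10]. The denominators in (2.20) and (2.21) of that paper show $\frac12$, but its noise bound (2.12) calls for the $\frac13$ used here.

## 3. BOUNDS ON THE ENERGY

Take $\hat G_0=0$ and zero data. The least energy $J_k$ needed to reach $G$ is then

$$E_k(G)=\operatorname{tr}GP_k^{-1}G'.$$

Let $E_k^s(S)$ be the least energy needed to reach $S$ through symmetric matrices. Thus $\Omega_k=\{E_k\le1\}$ and $\Omega_k^s=\{E_k^s\le1\}$. We prove $E_k^s\le2E_k$ on $\mathcal S$ by induction, starting from $E_0^s=E_0$.

Consider one step. Drop the index from $u,q,\beta,P$, and choose orthonormal coordinates with $u=e_1$. A vector function on $[0,1]$ which starts at $v_0$ ends at $v_1$ and has mean zero exactly when

$$\int_0^1\dot v\,d\theta=v_1-v_0,\qquad\int_0^1(2\theta-1)\dot v\,d\theta=v_1+v_0 .$$

The functions $1$ and $2\theta-1$ are orthogonal, so the least value of $\int|\dot v|^2$ is

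$$Q(v_0,v_1)=|v_1-v_0|^2+3|v_1+v_0|^2=|v_1+2v_0|^2+3|v_1|^2. \tag{3.1}$$

Put $T=I-3uu'$ and $M=TPT$. For an unrestricted matrix only the first column must have mean zero. The passage from $B$ to $G$ therefore costs $q^{-1}(\|G-BT\|_F^2+3|Gu|^2)$. Adding $E_k(B)$ and minimizing over $B$ gives

$$\beta E_{k+1}(G)=\operatorname{tr}G(M+qI)^{-1}G'+\frac3q|Gu|^2. \tag{3.2}$$

For a symmetric passage from $S_0$ to $S_1$, write

$$S_i=\begin{pmatrix}\alpha_i&b_i'\\ b_i&C_i\end{pmatrix}.$$

The least value of $\int\|U\|_F^2$ is

$$\begin{aligned}&\|C_1-C_0\|_F^2+2Q(b_0,b_1)+Q(\alpha_0,\alpha_1)\\&\qquad=\|S_1-TS_0T\|_F^2+6|S_1u|^2-3(\alpha_1-2\alpha_0)^2.\end{aligned} \tag{3.3}$$

To check this identity, note that $TS_0T$ has blocks $4\alpha_0$, $-2b_0$, $C_0$.

Let $Y=TS_0T$. Since $\|T^{-1}\|\le1$,

$$E_k(S_0)=\operatorname{tr}T^{-1}YM^{-1}YT^{-1}\le\operatorname{tr}YM^{-1}Y.$$

The induction hypothesis and (3.3) now give

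$$\beta E_{k+1}^s(S)\le\min_{Y\in\mathcal S}\Big[2\operatorname{tr}YM^{-1}Y+\frac1q\|S-Y\|_F^2\Big]+\frac6q|Su|^2. \tag{3.4}$$

Pass to an orthonormal eigenbasis of $M$, with eigenvalues $m_i$, and write $a:b=ab/(a+b)$. For symmetric $Y$ we have $2\operatorname{tr}YM^{-1}Y=\sum_{i,j}Y_{ij}^2/(m_i:m_j)$. The minimum in (3.4) is therefore

$$\sum_{i,j}\frac{S_{ij}^2}{(m_i:m_j)+q}.$$

The two partial derivatives of $a:b$ add up to $(a^2+b^2)/(a+b)^2\le1$. Hence $(a+q):(b+q)\le(a:b)+q$, and the minimum is at most

$$\sum_{i,j}\frac{S_{ij}^2}{(m_i+q):(m_j+q)}=2\operatorname{tr}S(M+qI)^{-1}S.$$

Comparison with (3.2) completes the induction.

For sharpness, take one step with $u=e_1$, $q=\beta=1$, $P_0=\sigma^2I$, and let $S=e_1e_2'+e_2e_1'$. By (3.2), $E_1(S)\to3$ as $\sigma\to\infty$. By (3.1) and (3.3), $E_1^s(S)\ge6$. We have proved:

**Theorem 3.1**

*In the model (2.4), for all steps, all weights and all $k$,*

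$$\operatorname{tr}SP_k^{-1}S\le E_k^s(S)\le2\operatorname{tr}SP_k^{-1}S\qquad(S\in\mathcal S). \tag{3.5}$$

*Thus $\Omega_k\cap\mathcal S\subset\sqrt2\,\Omega_k^s$. In no dimension $n\ge2$ can the constant be lowered.* □

**Remark 3.2.** The analogous statement for diagonal matrices fails with any constant. Take $n=2$, $q=\beta=1$, $P_0=\sigma^2I$, $u=(\sqrt{1-\varepsilon^2},\varepsilon)'$ and $S=e_2e_2'$. Then $E_1(S)\to3\varepsilon^2$ as $\sigma\to\infty$. Along a diagonal trajectory the $(2,2)$ entry must have mean zero, which costs at least 3.

**Remark 3.3.** Suppose that the symmetric filter is also given the function values. Zero data then require in addition $\int(1-\theta)\alpha(\theta)\,d\theta=0$. This fixes $\int(6\theta^2-6\theta+1)\dot\alpha\,d\theta=\alpha_1-\alpha_0$ and adds $5(\alpha_1-\alpha_0)^2$ to (3.3). Now

$$Q(\alpha_0,\alpha_1)+5(\alpha_1-\alpha_0)^2\le\tfrac{11}8\big[(\alpha_1-4\alpha_0)^2+6\alpha_1^2\big],$$

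the difference being $\frac58(\alpha_1-4\alpha_0)^2+3\alpha_0^2$. The same induction gives (3.5) with $11/4$ in place of 2.

## 4. SOLUTION OF THE SYMMETRIC ESTIMATION PROBLEM WITHIN A FACTOR √2

Theorem 3.1 leads to the following procedure.

(i) Compute $\hat G_k$ and $P_k$ from (2.6).

(ii) When a symmetric estimate is wanted, solve

$$P_k\hat S_k+\hat S_kP_k=P_k\hat G_k+\hat G_k'P_k. \tag{4.1}$$

The storage is $O(n^2)$. Each update in (i) takes $O(n^2)$ operations, and (ii) takes one diagonalization and $O(n^3)$ further operations. Nothing is fed back from (ii) to (i).

Equation (4.1) says that $(\hat S_k-\hat G_k)P_k^{-1}$ is skew. So $\hat S_k$ is the orthogonal projection of $\hat G_k$ on $\mathcal S$ for the quadratic form $E_k$ (cf. [11] and HIGHAM [5]).

**Theorem 4.1**

*Fix the steps and weights.*

*(a) Over symmetric trajectories with $J_k\le1$, and in every seminorm, the worst-case error of $\hat S_k$ is at most $\sqrt2$ times that of any estimator based on $z_0,\dots,z_{k-1}$.*

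*(b) Let the symmetric deviation instead be the centred Gaussian process with Cameron-Martin norm $J_k^{1/2}$. Then the error covariance of $\hat S_k$ is at most twice that of the conditional mean, as a quadratic form on $\mathcal S$.*

*Proof.* Since $G_k\in\mathcal S$, projection and (2.5) give

$$E_k(G_k-\hat S_k)\le E_k(G_k-\hat G_k)\le J_k\le1.$$

By Theorem 3.1 the error lies in $\sqrt2\,\Omega_k^s$, and (2.3) yields (a).

For (b), let $\ell$ be a linear functional on $\mathcal S$. Then $\ell(G_k-\hat S_k)$ is linear in the deviation. Its variance is the square of its supremum over the unit energy ball, hence at most $2\sup_{\Omega_k^s}\ell^2$. The conditional variance of $\ell(G_k)$ is the squared norm of this functional on the subspace of deviations with zero data, which is $\sup_{\Omega_k^s}\ell^2$. □

The weighting in (4.1) is needed. Take $n=3$, $\hat G_0=P_0=I$, the weights of [10] with $L=1$, and steps $\varepsilon e_1,\varepsilon e_2$. Let the Hessian be the constant $I+\frac12(e_1e_3'+e_3e_1')$. As $\varepsilon\to0$, (2.6) gives

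$$\hat G_2\to I+\tfrac12e_3e_1',\qquad (P_2)_{11}=O(\varepsilon).$$

The $(1,3)$ entry of $\hat S_2$ has error at most $(P_2)_{11}^{1/2}$, so it tends to $\frac12$. Averaging $\hat G_2$ with its transpose gives $\frac14$ in the limit. Averaging the inverse with its transpose, and inverting back, gives $\frac4{15}$. Both averages already satisfy the latest secant equation, so a secant correction leaves them unchanged.

## 5. NOISE BOUNDED IN THE SPECTRAL NORM

We now dispense with ellipsoids and call a trajectory admissible if

$$\|G_0-\hat G_0\|\le\sigma,\qquad\|U_j(\theta)\|\le L|s_j|, \tag{5.1}$$

where $0\le\sigma\le\infty$. By scaling, take $L=1$.

Let $S\in\Omega_k\cap\mathcal S$. Parametrize a deviation with zero data which ends at $S$ by the arc length $\tau$, measured backwards from $x_k$. Then $G(\tau)$ is 1-Lipschitz, $G(0)=S$, and $G(\tau)u_j$ has mean zero on the interval $I_j$ belonging to step $j$. For $\tau>0$ define

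$$R(\tau)=(S-i\tau I)^{-1},\qquad F(\tau)=\operatorname{Re}\big[G(\tau)'R(\tau)G(\tau)\big]. \tag{5.2}$$

Since $R'=R$, we have $F\in\mathcal S$.

Write $G=S+\tau B$ with $\|B\|\le1$. The block row $(RS,\ \tau R)$ has norm 1, because $R(S^2+\tau^2I)R^*=I$. Therefore

$$\|G'R\|=\|RG\|=\Big\|(RS,\ \tau R)\binom IB\Big\|\le\sqrt2. \tag{5.3}$$

Since $\dot R=iR^2$, it follows that $\|\dot F\|\le2\sqrt2+2$. Also

$$G'RG=G'+\tau G'R(iI+B),$$

so $F(\tau)\to S$ as $\tau\to0$. At $x_0$, (5.3) gives $\|F\|\le\sqrt2\,\sigma$.

It remains to make the data of $F$ vanish. Let $l=|s_j|$. The mean-zero condition gives

$$\int_{I_j}|Gu_j|\,d\tau\le\frac1l\int_{I_j}\int_{I_j}|\tau-\tau_1|\,d\tau\,d\tau_1=\frac{l^2}3 .$$

By (5.3), the vector $w_j=\int_{I_j}Fu_j\,d\tau$ has $|w_j|\le\sqrt2\,l^2/3$. Choose $A_j\in\mathcal S$ with $A_ju_j=w_j$ and $\|A_j\|=|w_j|$; a multiple of a reflection will do. On $I_j$, subtract from $F$ the function

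$$4l^{-2}\operatorname{dist}(\tau,\partial I_j)\,A_j.$$

This function has integral $A_j$, vanishes at both ends of $I_j$, and has Lipschitz constant at most $4\sqrt2/3$. The resulting symmetric trajectory has zero data, the same end values as $F$, and Lipschitz constant at most $2+10\sqrt2/3<7$. Hence:

**Theorem 5.1**

*In the model (5.1), $\Omega_k\cap\mathcal S\subset7\,\Omega_k^s$ for all $n$, all $k$ and all steps.* □

## 6. THE LIPSCHITZ CONDITION ON THE WHOLE SPACE

Model (2.1) constrains the Hessian along one path. If we constrain it everywhere, symmetry becomes the statement that the observed vector field is a gradient.

Let $X\subset\mathbb R^n$ consist of $m$ sample points, among them the current point $0$. Define

$$\Omega(X)=\{Dg(0)\mid g:\mathbb R^n\to\mathbb R^n,\ \operatorname{Lip}(Dg)\le1,\ g|_X=0\},$$

$$\Omega^s(X)=\{D^2f(0)\mid f:\mathbb R^n\to\mathbb R,\ \operatorname{Lip}(D^2f)\le1,\ \nabla f|_X=0\},$$

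with Lipschitz constants taken in the operator norm. Let $\Omega^0(X)\subset\Omega^s(X)$ be obtained by requiring $f|_X=0$ as well. It is the error set when function values are also observed.

**Theorem 6.1**

*(a) There is an absolute constant $C$ such that, for every such $X$,*

$$\Omega(X)\cap\mathcal S\subset C\min\{n,(1+\log m)^2\}^{1/3}\,\Omega^0(X). \tag{6.1}$$

*(b) For $1\le N\le n-1$ there is a set $X$ of $2^{N+1}+1$ points such that $e_ne_n'\in\Omega(X)$, while $|A_{nn}|\le3N^{-1/3}$ for every $A\in\Omega^s(X)$.*

*In particular the worst loss over finite subsets of $\mathbb R^n$ has exact order $n^{1/3}$, with or without function values.*

For (a) we construct a spatial analogue of (5.2). This requires a third derivative of $g$, which two lemmas will supply. The first combines Gaussian smoothing with a regularization in the manner of LASRY-LIONS [7]. The second joins different scales, following WHITNEY [15].

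Fix $g$ as in the definition of $\Omega(X)$, with $Dg(0)=S\in\mathcal S$. The sign $\lesssim$ hides absolute constants only. Put

$$d(x)=\operatorname{dist}(x,X),\qquad p=\min\{n,1+\log m\},\qquad\kappa=\min\{\sqrt n,p\}^{1/3}.$$

Then $\kappa\ge1$, $\sqrt p\le\kappa^3$, and $\kappa^2$ is the factor multiplying $C$ in (6.1). Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[3,\infty)$.

Let $\xi$ be standard Gaussian in $\mathbb R^n$. For a Lipschitz map $a$ into a finite-dimensional normed space, put $\bar a(x)=\mathbb E\,a(x+\sigma\xi)$. Then

$$\|D^j\bar a(x)\|\lesssim\sigma^{1-j}\big(\mathbb E\|Da(x+\sigma\xi)\|^2\big)^{1/2},\qquad j=1,2,3. \tag{6.2}$$

To see this, place one directional derivative on $a$ and the others on the density, and apply the Cauchy-Schwarz inequality.

**Lemma 6.2**

*For each $t>0$ there are a smooth function $\chi_t$ and a smooth field $g_t$ with the following properties.*

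*(i) $\chi_t=1$ where $d\le\kappa t$, $\chi_t=0$ where $d\ge4\kappa t$, and $\|D^j\chi_t\|\lesssim t^{-j}$ for $0\le j\le3$.*

*(ii) Where $d\le4\kappa t$,*

$$|g_t-g|\le Kt^2,\quad\|Dg_t-Dg\|\le Kt,\quad\|D^2g_t\|\le K,\quad\|D^3g_t\|\le K/t. \tag{6.3}$$

*Here $K$ does not depend on $t$, and $1\le K\lesssim\kappa^2$.*

*Proof.* For probability measures $\mu$ on $X$, with mean $y_\mu$, define

$$\Psi(w)=\min_\mu\Big\{|w-y_\mu|^2+\tfrac12\int|z-y_\mu|^2d\mu(z)\Big\}.$$

Then $\Psi(w)=|w|^2-\Phi^*(2w)$, where $\Phi^*$ is the conjugate of the 1-strongly convex function

$$\Phi(y)=\tfrac12|y|^2+\min\Big\{\tfrac12\int|z|^2d\mu\ \Big|\ y_\mu=y\Big\}.$$

So the optimal mean $y(w)=\nabla\Phi^*(2w)$ is 2-Lipschitz, and $\nabla\Psi(w)=2(w-y(w))$.

Let $\rho=\kappa t$. For fixed $x$, let $Z$ be the maximum of $|\xi'(x-z)|/|x-z|$ over $z\in X\setminus\{x\}$. The Gaussian maximal inequality and $Z\le|\xi|$ give $\mathbb EZ^2\lesssim p$. Choose $\sigma=c\rho/\sqrt p$, with $c>0$ absolute, so that $4\sigma^2\mathbb EZ^2\le\rho^2$.

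Let $w=x+\sigma\xi$, let $\mu$ be optimal for $w$, and put $H^2=\int|x-z|^2d\mu$. Then $H\ge\max\{d(x),|x-y(w)|\}$. If $z_0\in X$ is nearest to $x$, expanding the square gives

$$\tfrac14H^2-4\sigma^2Z^2\le\tfrac12H^2-2\sigma ZH\le\Psi(w)-\sigma^2|\xi|^2\le d(x)^2+2\sigma\xi'(x-z_0).$$

Put $\delta(x)=\mathbb E\Psi(x+\sigma\xi)-n\sigma^2$. Taking expectations,

$$\tfrac14d^2-\rho^2\le\delta\le d^2,\qquad\mathbb E|x-y(w)|^2\le4(d^2+\rho^2). \tag{6.4}$$

Where $d\le4\rho$ this gives $|\nabla\delta|\lesssim\rho$. Applying (6.2) to $\nabla\Psi$ gives $\|D^2\delta\|\lesssim1$ and $\|D^3\delta\|\lesssim\sqrt p/\rho$. Since $\sqrt p/\rho^3\le t^{-3}$, the function $\chi_t=\eta(\delta/\rho^2)$ satisfies (i).

For (ii) it is enough to bound the four quantities in (6.3) by absolute multiples of

$$\rho^2,\qquad\rho,\qquad\kappa^2,\qquad\kappa^3/\rho. \tag{6.5}$$

If $\kappa^3=\sqrt n$, take $g_t(x)=\mathbb E\,g(x+\rho\xi/\sqrt n)$. Taylor's formula gives the first two bounds, and (6.2) applied to $Dg$ gives the others.

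If $\kappa^3=p$, take

$$g_t(x)=\mathbb E\big[g(y)+Dg(y)(x-y)\big],\qquad y=y(x+\sigma\xi).$$

Fix $x_*$ with $d(x_*)\le4\rho$. Then $g_t(x)=\bar a(x)+\bar B(x)(x-x_*)$, where

$$B(w)=Dg(y(w)),\qquad a(w)=g(y(w))+B(w)(x_*-y(w)).$$

Both maps are Lipschitz, with $\|DB\|\le2$ and $\|Da(w)\|\le2|x_*-y(w)|$ almost everywhere. At $x_*$, Taylor's formula, (6.2) and (6.4) give

$$|\bar a-g|\lesssim\rho^2,\quad\|\bar B-Dg\|\lesssim\rho,\quad\|D^j\bar a\|\lesssim\rho\sigma^{1-j},\quad\|D^j\bar B\|\lesssim\sigma^{1-j}.$$

The four quantities are thus bounded by multiples of $\rho^2$, $\rho$, $\sqrt p$ and $p/\rho$. This implies (6.5). □

Divide $g$, $g_t$ and $S$ by $K$, so that (6.3) holds with $K=1$. For $t\ge0$ put

$$r=|x|,\qquad r_t=\sqrt{r^2+t^2},\qquad R_t=(S-ir_tI)^{-1},\qquad R=R_0\ \ (x\ne0).$$

Diagonalizing $S$ shows that

$$\|R_t\|\le1/r_t,\qquad\|R_tS\|\le1,\qquad(r/r_t)|Rv|\le|R_tv|\le|Rv|. \tag{6.6}$$

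We have $DR_t=iR_t^2Dr_t$ and $\|D^jr_t\|\lesssim r_t^{1-j}$. So a derivative of $R_t$ of order $j=1,2,3$ along unit vectors has the form

$$R_tWR_t,\qquad\|W\|\lesssim r_t^{1-j}. \tag{6.7}$$

Off $X$, define the local scale

$$\lambda=\max\{|Rg|,\ d/\kappa\}.$$

It is continuous and positive. Since $|g-Sx|\le r^2/2$ and $d\le r$, we have $\lambda\le\frac32r$.

**Lemma 6.3**

*There is a smooth field $\tilde g$ on $\mathbb R^n\setminus X$ with*

$$|\tilde g-g|\lesssim\lambda^2,\quad\|D\tilde g-Dg\|\lesssim\lambda,\quad\|D^2\tilde g\|\lesssim1,\quad\|D^3\tilde g\|\lesssim1/\lambda. \tag{6.8}$$

*Proof.* Put $h_t=R_tg_t$ and $\omega_t=\chi_t\,\eta\big(|h_t|^2/(4t^2)\big)$. Where $d\le4\kappa t$, we have $|h_t-R_tg|\le t$.

If $\lambda\le t$, then $d\le\kappa t$ and $|h_t|\le2t$, so $\omega_t=1$.

If $\omega_t\ne0$, then $d<4\kappa t$ and $|h_t|<4t$, whence $|R_tg|\le5t$. When $t\le r$, (6.6) gives $|Rg|\le5\sqrt2\,t$. When $t>r$, we have $|Rg|\le\frac32t$. In either case $\lambda<8t$.

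On the support of $\omega_t$ we have $\|R_tD^jg_t\|\lesssim t^{1-j}$ for $0\le j\le3$. For $j=0$ this is the bound on $h_t$. For $j=1$ use $\|Dg_t-S\|\le r+t$, and for $j=2,3$ use (6.3). With (6.7) this yields $\|D^jh_t\|\lesssim t^{1-j}$ there. Hence $\|D^j\omega_t\|\lesssim t^{-j}$ everywhere.

Let $t$ run through the integer powers of 2 and put $\pi_t=\omega_t-\omega_{t/2}$. Off $X$ these functions sum to 1. On the support of $\pi_t$ we have $t/2\le\lambda\le8t$ and $d\le4\kappa t$, so each point lies in at most five supports. Define

$$\tilde g=\sum_t\pi_tg_t.$$

If $\ell$ is the affine Taylor polynomial of $g$ at a given point, then $\tilde g-\ell=\sum_t\pi_t(g_t-\ell)$. Leibniz' rule and (6.3) give (6.8) at that point. □

*Proof of Theorem 6.1(a).* Off $X$ define

$$f=\tfrac12\operatorname{Re}\big(\tilde g'R\,\tilde g\big). \tag{6.9}$$

Let $v_a$ denote a derivative of $\tilde g$ of order $a$ along unit vectors. From (6.6), (6.8), $\|Dg-S\|\le r$ and $\lambda\le\frac32r$ we obtain

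$$|Rv_a|\lesssim\lambda^{1-a}\quad(0\le a\le3),\qquad|v_a|\lesssim\lambda^{2-a}\quad(a=2,3).$$

A third derivative of $\tilde g'R\tilde g$ is a sum of boundedly many terms $v_a'(D^jR)v_b$ with $a+b+j=3$.

- If $j\ge1$, (6.7) bounds the term by a multiple of $\lambda^{2-a-b}r^{1-j}=(\lambda/r)^{j-1}\lesssim1$.
- If $j=0$, we may assume $b\ge2$, and the term is at most $|Rv_a|\,|v_b|\lesssim1$.

Thus $\|D^3f\|\lesssim1$ off $X$. Since $n\ge2$, any two points off $X$ are joined by paths which avoid $X$ and whose length is arbitrarily close to their distance. So $f$ extends to a $C^2$ function on $\mathbb R^n$ with $\operatorname{Lip}(D^2f)\lesssim1$.

Near $z\in X$, both $\lambda$ and $|\tilde g|$ are $O(|x-z|)$. Hence $f=O(|x-z|^2)$, and $f$ and $\nabla f$ vanish on $X$.

Near the origin, $\tilde g=Sx+v$ with $|v|\lesssim r^2$. Using $SRS=S+irRS$ and (6.6), we find $f=\frac12x'Sx+O(r^3)$. So $D^2f(0)=S$. Undoing the division by $K\lesssim\kappa^2$ proves (6.1). □

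Part (b) uses the replacement method of LINDEBERG [8]. Functions with a defect of smoothness in every coordinate are familiar obstacles to smoothing in high dimension (cf. WELLS [13]).

*Proof of Theorem 6.1(b).* Write $x\in\mathbb R^N$ for the first $N$ coordinates and $y$ for the last. Any remaining coordinates are zero at all points considered. Put

$$\gamma(x)=\tfrac12\sum_{i=1}^Nx_i|x_i|,\qquad g=(y-\gamma(x))\,e_n.$$

For $h>0$, let $X$ consist of the origin and the points $\pm(h\zeta,\gamma(h\zeta))$ with $\zeta\in\{-1,2\}^N$. Then $g|_X=0$, $\operatorname{Lip}(Dg)\le1$ and $Dg(0)=e_ne_n'$.

Let $A=D^2f(0)$, with $f$ as in the definition of $\Omega^s(X)$. Put $\phi(w)=\frac12w'Aw-f(w)$, so that $\|D^2\phi(w)\|\le|w|$. Let $a=(A_{1n},\dots,A_{Nn})'$. At $x=\pm h\zeta$,

$$\phi_y(x,0)=\phi_y(x,\gamma(x))+O(h^3)=a'x+A_{nn}\gamma(x)+O(h^3), \tag{6.10}$$

where the constant depends on $N$ only. Set

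$$b=N^{1/3}h,\qquad\psi(x)=\frac{\phi(x,b)-\phi(x,-b)}{2b}.$$

Then $|\psi(x)-\phi_y(x,0)|\le b^2/6$ and $\operatorname{Lip}(D^2\psi)\le1/b$.

Let the $\zeta_i$ be independent, equal to 2 with probability $\frac13$ and to $-1$ otherwise. Then

$$\mathbb E\zeta_i=0,\qquad\mathbb E|\zeta_i|^3=\tfrac{10}3,\qquad\mathbb E\gamma(\pm h\zeta)=\pm\tfrac13Nh^2.$$

The variables $\zeta_i$ and $-\zeta_i$ have the same first two moments. Change the signs one at a time, expanding $\psi$ to second order about zero in the coordinate being changed. This gives

$$|\mathbb E\psi(h\zeta)-\mathbb E\psi(-h\zeta)|\le2N\cdot\frac{h^3}{6b}\cdot\frac{10}3 .$$

Together with (6.10),

$$\tfrac23Nh^2|A_{nn}|\le\frac{b^2}3+\frac{10Nh^3}{9b}+O(h^3)=\tfrac{13}9N^{2/3}h^2+O(h^3).$$

So $|A_{nn}|\le\frac{13}6N^{-1/3}+O(h)$, uniformly in $f$. A sufficiently small $h$ gives (b). □

Some questions remain open. We do not know the best constant in Theorem 5.1. Theorem 3.1 is sharp for the error sets, but we have not shown that the actual error of $\hat S_k$ reaches the factor in Theorem 4.1. With at most $m$ sample points and unrestricted dimension, Theorem 6.1 places the worst loss between the orders $(\log m)^{1/3}$ and $(\log m)^{2/3}$. All our results concern estimation, and we make no claim about the convergence of a minimization algorithm built on (4.1).
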